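\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}

\title{Broadcasting on sparse random graphs:\\ the errors reveal the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bit spreads from an unknown vertex of a network with independent exponential transmission times, and each transmission flips it with probability $q$. We look only after every vertex has been reached. We see the network and the final bits, but neither the transmission tree nor any times. We consider random graphs with prescribed bounded degrees, all at least three, and any fixed known $q\in(0,1)$ other than $1/2$. We prove that the final bits are then asymptotically as informative about the source as the entire unrooted transmission tree: the two posterior distributions merge in total variation. This remains true when only a random sample of about $n^{1-\delta}$ of the $n$ bits is seen, for an explicit $\delta>0$. Consequently, a polynomial-time algorithm finds confidence sets of bounded size for the source. On a random cubic graph, the optimal probability of naming the source tends to $1/4$. When all bits are seen, the original bit can be reconstructed with the same limiting risk as if the tree were known. The errors are essential, since for $q=0$ the final state is independent of the source.
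\end{abstract}

\noindent\emph{Keywords:} broadcasting problem, source detection, first-passage percolation, random graphs, branching random walk.

\tableofcontents

\section{Introduction}

\subsection{The broadcasting problem on a network}

Let $G$ be a connected graph on $n$ vertices whose edges carry independent standard exponential weights $\omega_e$. A rumor starts at time $0$ from a uniformly chosen vertex $o$, the \emph{source}, and takes time $\omega_e$ to cross the edge $e$. Let $\tau(v)$ be the time at which $v$ is informed. The edges through which vertices are first informed form a spanning tree $\cT_n$. We call it the \emph{transmission tree} and always regard it as unrooted.

The rumor carries a bit. The value $B_o$ is uniform on $\{-1,1\}$, and when $u$ informs $v$,
\[
B_v=B_uZ_{uv}~,
\]
where the $Z_e$ are independent signs that equal $-1$ with probability $q$. We write $\theta=1-2q$.

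The observer arrives when everybody has been informed. She sees $G$ and the bits $B=(B_v)$, and she wants to recover $o$ and $B_o$. In a harder version she only conducts a \emph{poll}: she sees $Y_v=\xi_vB_v$, where the $\xi_v$ are independent Bernoulli$(p)$ variables. The case $p=1$ is full observation. The parameters $q$ and $p$ are known.

If $G$ is complete, $\cT_n$ is a uniform random recursive tree. Broadcasting on this tree was introduced by Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV}. They showed that an observer who sees the tree can beat random guessing for every $q<1$, by looking at vertices near the likely root. Without the tree, all vertices with the same bit are equally likely to be the source, and the majority vote fails for $q\in[1/4,1/2]$. In applications, the network is often known while the transmission tree is not. We ask what is lost by not seeing the tree when the network is sparse.

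\begin{assumption}\label{ass}
Fix $\Delta\ge3$ and a probability distribution $(\nu_k)$ on $\{3,\dots,\Delta\}$. The graph $G$ is uniform among the simple graphs with a given degree sequence. The number of vertices of degree $k$ is $n\nu_k+O(\sqrt n)$, and it is zero outside the support of $(\nu_k)$.
\end{assumption}

This includes random $d$-regular graphs for every fixed $d\ge3$. Such graphs are connected with high probability, that is, with probability tending to one. (Vertices that are never reached may be given independent random bits.) We set
\[
b=\frac{\sum_kk(k-1)\nu_k}{\sum_kk\nu_k}\ge2~,\qquad \alpha=b-1~.
\]

A simple observation provides the benchmark and shows which values of $q$ must be excluded.

\begin{proposition}\label{prop:easy}
Let $G$ be connected. For every $q$, the bits are conditionally independent of $o$ given $(G,\cT_n)$. If $q\in\{0,1/2\}$, they are independent of $(G,o)$.
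\end{proposition}

\begin{proof}
Given the tree and the source, a configuration $(\sigma_v)$ has probability $\frac12\prod_{uv\in\cT_n}\frac{1+\theta\sigma_u\sigma_v}{2}$. This does not depend on the source. For $\theta\in\{0,1\}$ it does not depend on the tree either.
\end{proof}

\subsection{Main results}

By Proposition \ref{prop:easy}, the bits cannot say more about the source than the transmission tree does. Our main result is that they say just as much. We write $\|\cdot\|$ for total variation distance.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and fix $q\in(0,1)\setminus\{1/2\}$. Let $n^{-\delta}\le p\le1$, where $\delta=(\log b)/(10\alpha)$. Then
\[
\lim_{n\to\infty}\E\,\big\|\PR\{o\in\cdot\mid G,Y\}-\PR\{o\in\cdot\mid G,\cT_n\}\big\|=0~.
\]
Moreover, for every $\epsilon>0$ there is an algorithm that computes from $(G,Y)$, in time $O(n^{3/2})$, a distribution whose expected distance from these posteriors is at most $\epsilon$ for all large $n$.
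\end{theorem}
\end{tcolorbox}

Let $P_K(n)$ be the largest probability with which a set of $K$ vertices, chosen on the basis of $(G,Y)$, can contain the source.

\begin{tcolorbox}
\begin{theorem}\label{thm:source}
Under the hypotheses of Theorem \ref{thm:main}, $P_K(n)$ converges for each $K$ to a limit $P_K$ that depends on neither $q$ nor $p$. The limit is the same as when $\cT_n$ is observed. One has $P_1>0$ and $\lim_{K\to\infty}P_K=1$. For random $d$-regular graphs,
\[
P_1=1-d\,\PR\Big\{\mathrm{Beta}\Big(\frac1{d-2},\frac{d-1}{d-2}\Big)>\frac12\Big\}~,
\]
which equals $1/4$ for $d=3$.
\end{theorem}
\end{tcolorbox}

The last formula is the detection probability found by Shah and Zaman \cite{SZ11,SZ16} for an observer who catches the rumor while it is still spreading on a regular tree. Thus any positive error rate, other than $1/2$ or $1$, lets a late observer do as well as that early one.

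Next, let $R^*(n,q)$ be the smallest probability of error of an estimator of $B_o$ based on $(G,B)$.

\begin{tcolorbox}
\begin{theorem}\label{thm:bit}
Suppose that Assumption \ref{ass} holds, all bits are observed, and $q\in(0,1)\setminus\{1/2\}$ is fixed. Then $R^*(n,q)$ converges to a limit $R^*(q)$, which is the same as when $\cT_n$ is also observed. It satisfies
\[
R^*(q)<\frac12\qquad\text{and}\qquad\frac{3q}{3+\Delta}\le R^*(q)\le Cq~,
\]
where $C$ depends only on $(\nu_k)$.
\end{theorem}
\end{tcolorbox}

The information behind these results is not stored near the source.

\begin{proposition}\label{prop:local}
Under Assumption \ref{ass} there is $c>0$ with the following property. Give each vertex a score that depends only on the isomorphism class of its rooted neighborhood of radius $c\log n$, with the bits, and break ties at random. Then, for every $q$ and every fixed $K$, the probability that the source has one of the $K$ best scores tends to zero.
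\end{proposition}

The mechanism is the following. Call an edge \emph{idle} if it is not in $\cT_n$. The bits at the ends of a tree edge have correlation $\theta$, while those at the ends of an idle edge are nearly uncorrelated. Hence one can estimate the number of idle edges in a large set. There are none close to the source. They appear at logarithmic distance, where an unusually \emph{slow} path from the source is overtaken by the rumor coming back from the rest of the graph. We show that their number in a branch is proportional to an additive martingale of the passage times. A negative power of these counts then recovers a second martingale, which is carried by the \emph{fast} paths and measures the share of the rumor that goes through each early vertex. Finally, a log-concavity argument shows that these shares contain all the information there is.

Our proofs need the degree bounds and the exponential weights. We do not treat $q=1$. We also leave open how fast the degrees may grow before the behavior of the complete graph takes over.

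Section \ref{sec:rule} describes the estimator of the shares and reduces its analysis to three lemmas, which are proved in Section \ref{sec:study}. Theorem \ref{thm:main} is proved in Section \ref{sec:suff}, and the other results in Section \ref{sec:cons}. Three elementary estimates are collected in the Appendix.

\subsection{Related work}

Reconstruction on a known rooted tree was studied by Evans, Kenyon, Peres, and Schulman \cite{EKPS}. The version with a growing tree and an unknown root is due to \cite{ADLV}. Later work on it includes Desmarais, Holmgren, and Wagner \cite{DHW} on the induced coloring, and Althaus, Hartung, and Steiner \cite{AHS} and Kardas, Shneer, and Wachtel \cite{KSW} on the majority vote.

The closest work on source detection is that of Shah and Zaman \cite{SZ11,SZ16}. For a snapshot of the informed set, they determined the likelihood on regular trees and showed that the detection probability is positive on Galton--Watson trees. Confidence sets were studied by Bubeck, Devroye, and Lugosi \cite{BDL}, Khim and Loh \cite{KL}, and Addario-Berry, Fontaine, Khanfir, Langevin, and T\^etu \cite{AFKLT}. These methods use the shape of the informed set, which in our problem is the whole graph. Pinto, Thiran, and Vetterli \cite{PTV} use arrival times instead.

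Crane and Xu \cite{CX}, Devroye, Lugosi, and Maitra \cite{DLM}, and Bhamidi and Sakanaveeti \cite{BS} find the root of a recursive tree that is hidden by additional edges. There the observed graph itself carries information about the root. Here it is independent of the source.

We use several known tools. The construction in Section \ref{sec:thr} adapts the threshold representation of epidemics due to Sellke \cite{Sel}. Step 3 in Section \ref{sec:near} is a case of the relation between large deviation counts and additive martingales in branching random walks; see Biggins \cite{Big}. For trees that grow by urn schemes, the tail $\sigma$-field was described through limiting proportions by Evans, Gr\"ubel, and Wakolbinger \cite{EGW}. Unequal degrees destroy the exchangeability behind such descriptions, and we use the inequality of Brascamp and Lieb \cite{BL} in its place. Standard facts about the configuration model can be found in \cite{vdH}.

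\section{The idle-edge rule}\label{sec:rule}

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. In a weighted tree, $\omega(u,v)$ is the weight of the path from $u$ to $v$, and $t_v=\omega(o,v)$. We write $S_i$ for the set of the first $i$ informed vertices and $\Gamma_m$ for a sum of $m$ independent standard exponentials.

\subsection{The limit tree}

A \emph{standard branch} is a Galton--Watson tree with independent standard exponential edge weights, in which a vertex has $k-1$ children with probability proportional to $k\nu_k$. Each vertex has at least two children, and the mean number is $b$. Let $\TT$ be the tree whose root $o$ has $k$ children with probability $\nu_k$, each joined to $o$ by an exponential edge and each the root of an independent standard branch. This is the local limit of the weighted graph $G$ seen from $o$. We write $|u|$ for the depth of $u$ in $\TT$.

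Set $\gamma=3b/2$. Since $\E e^{-\alpha\omega_e}=1/b$ and $\E e^{\omega_e/3}=3/2$, the two sums
\begin{equation}\label{eq:mart}
\sum_we^{-\alpha\omega(y,w)}\qquad\text{and}\qquad W^{(m)}_y=\gamma^{-m}\sum_we^{\omega(y,w)/3}~,
\end{equation}
taken over generation $m$ of a standard branch with root $y$, are martingales with mean one.

Run the rumor on $\TT$. For $u\ne o$, let $A_u(t)$ be the number of edges below $u$ that join an informed vertex to an uninformed one at time $t_u+t$. This is a Markov branching process with mean $be^{\alpha t}$ that cannot die out. Therefore $e^{-\alpha t}A_u(t)/b$ converges, almost surely and in $L^2$, to a positive limit $V_u$ with mean one \cite[Chapter III]{AN}. By the law of large numbers, the number of informed vertices below $u$ is asymptotic to $A_u(t)/\alpha$.

Put $L(u)=e^{-\alpha t_u}V_u$. Then $L(u)$ is the sum of $L$ over the children of $u$, and we define $L(o)$ by the same rule. The \emph{share} of $u$ is
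\[
\mu(u)=\frac{L(u)}{L(o)}~.
\]
It is the limit, as $i\to\infty$, of the fraction of $S_i$ in the subtree of $u$. Note that
\begin{equation}\label{eq:square}
\E\sum_{|u|=k}e^{-2\alpha t_u}\le C\Big(\frac b{2b-1}\Big)^k\le C\Big(\frac23\Big)^k~.
\end{equation}
In particular, the vertices with $\mu(u)>1/2$ form a finite path starting at $o$. We call its last vertex $v^*$ the \emph{centroid}. No share equals $1/2$, almost surely, because the weight of the edge above $u$ has a density. So $v^*$ is the unique centroid of $S_i$ for all large $i$.

\subsection{The rule}

Define
\[
T=\frac{\log n}\alpha~,\qquad r=\lfloor2T/3\rfloor~,\qquad D=\lceil\log^3T\rceil~,\qquad J=\lceil\log^4T\rceil~,\qquad\ell=\lceil T^{1/4}\rceil~.
\]
A typical vertex is informed at a time close to $T$.

The \emph{ball} $\cB(x)$ consists of the edges with an endpoint at distance less than $r$ from $x$, together with their endpoints. Its \emph{boundary} is the set of vertices at distance $r$. We call $x$ \emph{clean} if $\cB(x)$ is a tree with at most $e^{\sqrt T}b^r$ vertices. Since $(\log b)/(b-1)\le\log2$, this number is less than $n^{0.47}$ for large $n$.

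For clean $x$, root the ball at $x$ and let $\cB_x(v)$ be the branch formed by $v$ and its descendants. Let $N_x(v)$ be the number of idle edges in $\cB_x(v)$. We estimate it by
\[
\wh N_x(v)=\sum_{uw\in\cB_x(v)}\Big(1-\frac{Y_uY_w}{\theta p^2}\Big)~.
\]
The rule has three steps. Whenever a step is not defined, the output is arbitrary.
\begin{enumerate}
\item Find a clean vertex $\wh x$ that minimizes $\wh N_x(x)$.
\item On the vertices $v$ at depth $J$ in $\cB(\wh x)$, put the probability distribution proportional to $\wh N_{\wh x}(v)^{-3\alpha}$.
\item Let $\wh v$ be a vertex whose removal from $\cB(\wh x)$ leaves components of mass at most $1/2$.
\end{enumerate}
This takes time $O(n^{3/2})$. For a vertex $u\ne o$ near the source, remove the edge that leads from $u$ towards $o$, and let $\wh\mu(u)$ be the mass on the side of $u$.

\begin{proposition}\label{prop:shares}
Under the hypotheses of Theorem \ref{thm:main}, the process on $G$ can be coupled with $\TT$ so that, for every fixed $K$, the weighted neighborhoods of radius $K$ of $o$ agree with high probability and
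\[
\max_{1\le|u|\le K}|\wh\mu(u)-\mu(u)|\to0\quad\text{in probability}.
\]
In particular, $\wh v=v^*$ with high probability.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:shares}}\label{sec:skeleton}

It suffices to prove the proposition for the configuration model. Indeed, given local convergence, the claim says that $\wh\mu(u)$ is close to the fraction of $S_i$ below $u$, with probability tending to one as first $n\to\infty$ and then $i\to\infty$. This survives conditioning on simplicity, whose probability is bounded away from zero, and $\TT$ is the local limit in both models. Here and in Section \ref{sec:study}, $G$ is therefore the configuration model.

Explore a ball by pairing half-edges. During the first $n^{0.47}$ steps, the next half-edge leads to a new vertex of degree $k$ with probability $(1+O(n^{-1/2}))k\nu_k/\sum_jj\nu_j$. Multiplying these probabilities gives the following \emph{comparison principle}. Each tree with at most $n^{0.47}$ vertices, with specified boundary degrees, has $1+o(1)$ times its Galton--Watson probability.

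Thus, to bound the probability of an event concerning a clean ball, we may treat its branches as independent standard branches, at the cost of a factor two. Also, the neighborhood of radius $r+2D$ of $o$ can be coupled to agree with that in $\TT$ with high probability. With high probability, all vertices within distance $2D$ of $o$ are clean.

The natural scale for the number of idle edges in a branch rooted at depth $k$ is
\[
M_k=\gamma^{r-k}e^{-T/3}~.
\]
In the next three lemmas, the terms $o(1)$ are uniform in $x$ and $v$.

\begin{lemma}\label{lem:rough}
With high probability, $N_o(o)\le T^4M_0$ and the following hold for all clean $x$:
\begin{enumerate}
\item[(a)] if $\dist(x,o)>2D$, then $N_x(x)\ge T^5M_0$;
\item[(b)] $N_x(v)\ge T^{-C}M_J$ for every $v$ at depth $J$ in $\cB(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fine}
With high probability, for every $x$ with $\dist(x,o)\le2D$ there is a number $H_x>0$ such that
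\[
N_x(v)=(1+o(1))\,H_x\,e^{t_v/3}\,W_v^{(\ell)}
\]
for all $v$ at depth $J$ in $\cB(x)$.
\end{lemma}

\begin{lemma}\label{lem:noise}
With high probability, for all clean $x$ and all $v\in\cB(x)$,
\[
|\wh N_x(v)-N_x(v)|\le o(1)N_x(v)+e^{-cT}M_0~.
\]
\end{lemma}

By Lemmas \ref{lem:rough} and \ref{lem:noise}, $\dist(\wh x,o)\le2D$ with high probability. Moreover, $M_J=M_0e^{-O(J)}$, so the additive error in Lemma \ref{lem:noise} is negligible at depth $J$. Write $W_v=W_v^{(\ell)}$. By Lemma \ref{lem:fine}, the mass that the rule gives to $v$ is proportional to
\begin{equation}\label{eq:mass}
(1+o(1))\,e^{-\alpha t_v}U_v~,\qquad\text{where}\quad U_v=\frac{W_v^{-3\alpha}}{\E W_v^{-3\alpha}}~.
\end{equation}
By Lemma \ref{lem:app}(b), $U_v$ has mean one and bounded variance.

Now work in $\TT$. Fix $x$ with $|x|\le2D$ and $u$ with $|u|\le K$. Let $\Sigma$ be the set of descendants of $u$ at distance $J$ from $x$. Every ray descending from $u$ meets $\Sigma$ exactly once, so
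\[
L(u)=\sum_{v\in\Sigma}e^{-\alpha t_v}V_v~.
\]
Given the weighted tree up to distance $J$ from $x$, the variables $U_v-V_v$ are independent and centered, with bounded variance. All vertices of $\Sigma$ have depth at least $J-2D$. Hence \eqref{eq:square} gives
\[
\E\Big(\sum_{v\in\Sigma}e^{-\alpha t_v}U_v-L(u)\Big)^2\le C(2/3)^{J-2D}~.
\]
There are at most $\Delta^{2D+1}$ choices of $x$, and $J/D\to\infty$. So the sum converges to $L(u)$ in probability, uniformly in $x$. Taking $x=\wh x$ and dividing by the corresponding sum for $u=o$, we obtain $\wh\mu(u)\to\mu(u)$ from \eqref{eq:mass}. Finally, every component of $\TT$ minus $v^*$ has share strictly less than $1/2$, so $\wh v=v^*$ with high probability. \qed

\section{The study of $N_x(v)$}\label{sec:study}

Call a boundary vertex of a clean ball an \emph{entry} if it is informed through an edge outside the ball. Deleting the idle edges of $\cB_x(v)$ leaves $N_x(v)+1$ components. The earliest vertex of a component is an entry, or $v$, or $o$, and every entry is the earliest vertex of its component. Therefore
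\begin{equation}\label{eq:entries}
\big|N_x(v)-\#\{\text{entries in }\cB_x(v)\}\big|\le1~.
\end{equation}
So it is enough to count entries.

\subsection{A representation by thresholds}\label{sec:thr}

The next lemma reduces the effect of the rest of the graph on a ball to a single monotone function.

\begin{lemma}\label{lem:thr}
On an extension of the probability space, each clean $x$ has a continuous nondecreasing function $\Lambda$ and thresholds $E_w$, indexed by the boundary of $\cB(x)$, with the following properties.
\begin{enumerate}
\item[(a)] Given $o$ and the ball, the thresholds and the weights in the ball are independent, and $E_w$ is exponential with rate $\deg(w)-1$.
\item[(b)] Unless it has been informed earlier, $w$ becomes an entry at time $s_w=\inf\{t:\Lambda(t)\ge E_w\}$. There are no other entries.
\item[(c)] With high probability, for all clean $x$,
\[
\Lambda(t)\le T^3e^{\alpha(t-T)}\quad\text{for all }t\ge0~,\qquad\Lambda(T+\log T)\ge\frac1{4\Delta}~.
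\]
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal $o$, the ball, and its weights. Call the half-edges outside the ball \emph{free}, and pair them while the rumor spreads. Each unpaired free half-edge of an informed vertex rings at rate one. It is then paired with another unpaired free half-edge, chosen uniformly, whose vertex becomes informed if it was not already. By lack of memory, this produces the correct law.

Let $A(t)$ be the number of unpaired free half-edges at informed vertices, and let $U(t)$ be the total number of unpaired free half-edges. Every free half-edge of an uninformed vertex is hit at the same rate $\lambda(t)=A(t)/(U(t)-1)\le1$. We put $\lambda(t)=0$ if there is no such half-edge, and $\Lambda(t)=\int_0^t\lambda$. A vertex with $f$ free half-edges is hit at rate $f\lambda(t)$. We may therefore generate the process by giving it an independent exponential threshold of rate $f$ and hitting it when $\Lambda$ reaches that threshold. This gives (a) and (b).

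For (c), let $I(t)$ be the number of vertices informed by time $t$. For $k\le T^2$, the expected number of paths with $k$ edges from $o$ is $O(b^k)$. For larger $k$, the expected number of such paths of weight at most $T+1$ is at most $(\Delta(T+1))^k/k!$, and these terms sum to $o(1)$. Hence, for $t\le T+1$,
\[
\E I(t)\le C\sum_{k\ge0}b^k\,\PR\{\Gamma_k\le t\}\le Ce^{\alpha t}~.
\]
By Markov's inequality at integer times, with high probability $I(t)\le T^2e^{\alpha t}$ for all $t$. If $I(t)\le n/2$, then $U(t)-1\ge n$ and so $\lambda(t)\le\Delta I(t)/n$. This inequality is trivial if $I(t)>n/2$. Integrating it gives the upper bound, since $n=e^{\alpha T}$.

For the lower bound we use \cite[Theorem 1.2]{BHH}. In our setting it states that the passage time between two uniform vertices, minus $T$, converges in distribution. Thus $I(T+\log T)\ge n/2$ with high probability. On the other hand, for each $x$, with probability $1-e^{-cn}$ at most $n/3$ vertices have thresholds below $1/(4\Delta)$. On that event, $\Lambda(t)<1/(4\Delta)$ implies $I(t)\le n/3+n^{0.47}+1$.
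\end{proof}

The function $\Lambda$ depends on the thresholds, and we never assume otherwise. We work on the event in (c). On it,
\[
s_w\ge s^-(E_w)~,\qquad\text{where}\quad s^-(E)=T+\alpha^{-1}\log(E/T^3)~.
\]
Write $s_w^-=s^-(E_w)$. Conditionally on the ball and its weights,
\begin{equation}\label{eq:early}
\PR\{s_w^-\le t\}\le\Delta T^3e^{\alpha(t-T)}~.
\end{equation}
We often combine this with the inequality $\min(1,Ke^{\alpha y})\le Ke^{\beta y}$, valid for $K\ge1$, $0\le\beta\le\alpha$, and all real $y$.

\subsection{Rough bounds -- proof of Lemma \ref{lem:rough}}

An entry $w$ of $\cB(o)$ satisfies $s_w^-\le t_w$. By \eqref{eq:early}, the expected number of boundary vertices with this property is at most
\[
CT^3\,\E\sum_we^{(t_w-T)/3}\le CT^3M_0~.
\]
This proves the upper bound.

For the lower bounds, fix $t_*\in\{0,\log^2T\}$. Consider a branch of the ball with root $y$ and height $m=r-O(J)$. Let $u$ be in its generation $m-1$, and let $w$ be the first child of $u$. Call $w$ a \emph{witness} if
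\begin{enumerate}
\item[(i)] $\omega(y,u)\ge T-t_*$;
\item[(ii)] $\omega(u,w)>7\log T$ and $E_w\le1/(4\Delta)$;
\item[(iii)] $s^-_{w'}+\omega(w',u)>T-6\log T$ for every other boundary vertex $w'$ of the branch.
\end{enumerate}
If the branch does not contain $o$ and $\tau(y)\ge t_*$, then every witness is an entry. Indeed, suppose that $u$ informs $w$. Since $\tau(w)\le s_w\le T+\log T$, we get $\tau(u)<T-6\log T$. But the rumor reaches $u$ either from $y$ or from an entry $w'\ne w$ of the branch, contradicting (i) or (iii).

Let $X$ be the number of witnesses in a standard branch, and put $M=\gamma^me^{-(T-t_*)/3}$. Condition on the degrees and weights along the path from $y$ to $w$, and on $E_w$. At most $\Delta m$ branches hang from this path. By \eqref{eq:mart} and \eqref{eq:early}, condition (iii) fails with probability at most $\Delta m\cdot\Delta T^3T^{-6\alpha}=o(1)$. By Lemma \ref{lem:app}(a),
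\[
\E X\ge c\,T^{-7}b^{m-1}\PR\{\Gamma_{m-1}\ge T-t_*\}\ge c\,T^{-15/2}M~.
\]
Condition (i) implies $X\le MW_y^{(m-1)}$, so $\E X^2\le CM^2$ by Lemma \ref{lem:app}(b). The Paley--Zygmund inequality now gives
\[
\PR\{X\ge T^{-8}M\}\ge T^{-16}~.
\]
Call the branch \emph{rich} if this event occurs.

Let $v$ be at depth $k\in\{0,J\}$ in $\cB(x)$, and let $h=\lceil30\log T\rceil$. At least $2^h\ge T^{20}$ independent branches are rooted $h$ generations below $v$. With probability at least $1-e^{-T^2}$, two of them are rich. By a union bound and the comparison principle, with high probability this holds for all clean $x$, all such $v$, and both values of $t_*$. One of the two rich branches avoids $o$. If its root $y$ satisfies $\tau(y)\ge t_*$, then \eqref{eq:entries} yields
\begin{equation}\label{eq:lower}
N_x(v)\ge T^{-C}M_k\,e^{t_*/3}~.
\end{equation}
Taking $t_*=0$ proves (b).

For (a), the probability that some path with $D$ edges from $o$ has weight at most $\log^2T$ is at most $(\Delta\log^2T)^D/D!=o(1)$. If $\dist(x,o)>2D$, every $y$ at depth $h$ in $\cB(x)$ is at distance more than $D$ from $o$. So $\tau(y)\ge\log^2T$, and \eqref{eq:lower} with $t_*=\log^2T$ proves (a). \qed

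\subsection{Asymptotics near the source -- proof of Lemma \ref{lem:fine}}\label{sec:near}

Fix the shape of the first $J$ generations of $\cB(x)$, a position for $o$ at depth at most $2D$, and a vertex $v$ at depth $J$. We say that an event is \emph{very likely} if it fails with probability $O(\exp(-T^{1/9}))$ when the branches at depth $J$ are standard. The very likely events below depend only on the ball, its weights, and its thresholds. Given the ball, $o$ lies in its first $2D$ generations with probability at most $\Delta^{2D+1}/n$. A union bound over $x$ and $v$ therefore costs only a factor $e^{O(J)}$, and with high probability these events hold in all the required cases.

We call a quantity \emph{negligible} if it is $O(e^{-c\ell}M_J)$. By Lemma \ref{lem:rough}(b), it suffices to prove the formula up to a negligible additive error.

By Chernoff's bound and Lemma \ref{lem:app}(b), the following are very likely: $W_v\ge e^{-\sqrt\ell}$; $t_y\le C\ell$ for all $y$ at depth $J+\ell$; and $t_w<T^3$ for all $w$ in the ball. By the last property, we may replace each $s_w$ exceeding $T^3$ by $\infty$.

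\medskip\noindent\emph{Step 1: cutting the branch into blocks.}
A boundary vertex $w$ is an entry exactly when
\[
s_w<t_w\qquad\text{and}\qquad s_w<s_{w'}+\omega(w',w)\quad\text{for all boundary vertices }w'\ne w~.
\]
A \emph{block} is a branch whose root $z$ is a descendant of $v$ at depth $r-\ell$. For a boundary vertex $w$ of the block, with parent $u$, define
\[
\rho_w(t)=\min\Big(t+\omega(z,u),\ \min_{w'}\big(s_{w'}+\omega(w',u)\big)\Big)~,
\]
where $w'$ runs over the other boundary vertices of the same block. Let $k_z(t)$ be the number of $w$ in the block with
\begin{equation}\label{eq:count}
\omega(u,w)>s_w-\rho_w(t)~.
\end{equation}
The block contains exactly $k_z(t_z)$ entries, unless some boundary vertex $w'$ outside it satisfies $s^-_{w'}+\omega(w',z)\le t_z$. In that case we call the block \emph{spoiled}.

The boundary vertices outside the block lie in at most $\Delta^J+\Delta r$ standard branches, rooted at depth $J$ or next to the path from $v$ to $z$. These branches are independent of the block and of $t_z$. By \eqref{eq:mart} and \eqref{eq:early}, the conditional probability that the block is spoiled is at most
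\[
\min\big(1,e^{O(J)}e^{\alpha(t_z-T)}\big)\le e^{O(J)}e^{(t_z-T)/3}~.
\]
The expected number of boundary vertices in spoiled blocks is thus at most
\[
e^{O(J)}\,b^\ell\,\gamma^{r-J-\ell}e^{-T/3}=e^{O(J)}(2/3)^\ell M_J~.
\]
By Markov's inequality and \eqref{eq:entries}, on a very likely event $N_x(v)-\sum_zk_z(t_z)$ is negligible.

\medskip\noindent\emph{Step 2: a law of large numbers that is uniform in $\Lambda$.}
Let $\eta=1/T$. Consider the nondecreasing right-continuous step functions $F_0$ whose values lie in $(\eta\mathbb Z\cap[0,T^3+1])\cup\{\infty\}$ and whose jumps lie in $n^{-3}\mathbb Z\cap[0,n]$. Let $\mathcal C$ be the family of the functions $F=\max(F_0,s^-)$. It is deterministic and has $\exp(O(T^5))$ members.

In a clean ball it is very likely that all thresholds are less than $n$ and that any two differ by more than $2n^{-3}$. Since $s_w$ is a nondecreasing function of $E_w$, there is then one $F\in\mathcal C$ such that
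\begin{equation}\label{eq:F}
s_w\le F(E_w)\le s_w+\eta\qquad\text{for all boundary vertices $w$ of }\cB(x)~.
\end{equation}

For a fixed $F\in\mathcal C$, define $k^\pm_{z,F}(t)$ like $k_z(t)$, but with each $s_w$ replaced by $F(E_w)$ and with $\pm2\eta$ added to the left side of \eqref{eq:count}. If \eqref{eq:F} holds, then $k^-_{z,F}\le k_z\le k^+_{z,F}$. Let $f_F^\pm(t)$ be the expectation of $k^\pm_{z,F}(t)$ for a standard block. These functions are nondecreasing. For fixed $F$, the exponential variable $\omega(u,w)$ is independent of the right side of \eqref{eq:count}, so
\[
f_F^-\le f_F^+\le e^{4\eta}f_F^-~.
\]
A vertex $w$ that is counted satisfies $s_w^-\le t+\omega(z,w)+2\eta$. Using \eqref{eq:early} with $\beta=2/3$, we get
\begin{equation}\label{eq:fbound}
f_F^+(t)\le\min\big(b^\ell,\ CT^3(3b)^\ell e^{2(t-T)/3}\big)~.
\end{equation}

Given the weighted tree above the blocks, the variables $k^+_{z,F}(t_z)$ are independent and lie in $[0,\Delta^\ell]$, and the same holds for $k^-_{z,F}(t_z)$. Let $Q$ be the number of blocks. By Hoeffding's inequality, each of the two sums is within $T^3\Delta^\ell\sqrt Q$ of its mean, except with probability $2e^{-2T^6}$. It is very likely that this holds for all $F\in\mathcal C$ at once.

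For a clean ball this error is at most $b^{r/2}e^{o(T)}$. It is negligible, because
\begin{equation}\label{eq:snr}
\frac{M_0}{b^{r/2}}\ge c\exp\Big(T\Big[\frac13\log b+\frac23\log\frac32-\frac13\Big]\Big)\ge c\,b^{0.24T}~.
\end{equation}
Take $F$ as in \eqref{eq:F} and write $f=f_F^+$. Up to a negligible error,
\begin{equation}\label{eq:sumf}
N_x(v)=(1+o(1))\sum_zf(t_z)~.
\end{equation}
The function $f$ is random, but it is the same for all $v$.

\medskip\noindent\emph{Step 3: the times at which the blocks are reached.}
Let $Q(t)$ be the number of blocks with $t_z\ge t$. With $c_0$ as in Lemma \ref{lem:app}(a), put
\[
\kappa(t)=c_0T^{-1/2}\gamma^{r-J-\ell}e^{-t/3}~.
\]
We claim that it is very likely that
\begin{equation}\label{eq:profile}
Q(t)=(1+o(1))\,\kappa(t)\,e^{t_v/3}W_v\qquad\text{uniformly for }|t-T|\le T^{1/3}+1~.
\end{equation}
Let $y$ run over the descendants of $v$ at depth $J+\ell$, and put $m=r-J-2\ell$. Given the first $J+\ell$ weighted generations, the mean of $Q(t)$ is
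\[
\sum_yb^m\,\PR\{\Gamma_m\ge t-t_y\}~.
\]
Since $t_y\le C\ell$, Lemma \ref{lem:app}(a) shows that this equals the right side of \eqref{eq:profile}.

The contribution of $y$ to $Q(t)$ is at most $\gamma^me^{(t_y-t)/3}W_y^{(m)}$. Hence the conditional variance is at most $C\gamma^{2m}e^{-2t/3}\sum_ye^{2t_y/3}$. Given $t_v$, the expectation of this bound is
\[
C\gamma^{2m}e^{-2t/3}e^{2t_v/3}(3b)^\ell\le CT(2/3)^\ell\kappa(t)^2e^{2t_v/3}~,
\]
because $3b/\gamma^2\le2/3$. Apply Chebyshev's inequality on a grid of mesh $1/T$. It is very likely that at all grid points the deviation from the conditional mean is at most $(2/3)^{\ell/4}\kappa(t)e^{t_v/3}$. Since $W_v\ge e^{-\sqrt\ell}$ and $Q$ is monotone, \eqref{eq:profile} follows.

By Markov's inequality, it is also very likely that $\sum_ze^{(t_z-T)/3}\le e^\ell M_J$. Together with \eqref{eq:fbound}, this shows that the blocks with $|t_z-T|>T^{1/3}$ contribute at most $e^{O(\ell)-T^{1/3}/3}M_J$ to \eqref{eq:sumf}, which is negligible. So we may replace $f$ by the function that is zero below $T-T^{1/3}$, agrees with $f$ on $[T-T^{1/3},T+T^{1/3}]$, and is constant afterwards.

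This function is a positive mixture of indicators of half-lines with endpoints in that interval. Integrating \eqref{eq:profile} over the mixture turns \eqref{eq:sumf} into $(1+o(1))H_xe^{t_v/3}W_v$. Here $H_x$ is the corresponding mixture of the values $\kappa(t)$, and it does not depend on $v$. \qed

\subsection{Counting from the bits -- proof of Lemma \ref{lem:noise}}

Let $g=\lceil\log T\rceil$. By a first moment bound, with high probability only $T^{O(1)}$ edges of $G$ lie on cycles of length at most $2g$. Condition on such a $G$ and on $\cT_n$, and fix a branch of a clean ball. There are at most $n^2$ branches, so it suffices to obtain failure probabilities $o(n^{-2})$.

Given the bits, changing one $\xi_u$ changes $\sum Y_uY_w$ by at most $\Delta$. We use the bounded differences inequality to replace $Y_uY_w/p^2$ by $B_uB_w$ in the definition of $\wh N_x(v)$. The tree edges then contribute the independent centered terms $1-Z_e/\theta$, to which Hoeffding's inequality applies. With probability $1-O(e^{-cT^2})$, the total error in these two steps is at most
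\[
CTp^{-2}\big(e^{\sqrt T}b^r\big)^{1/2}~.
\]
Since $p^{-2}\le b^{0.2T}$, this is at most $e^{-cT}M_0$ by \eqref{eq:snr}.

It remains to bound the sum of $B_uB_w$ over the idle edges. Discard those on cycles of length at most $2g$. Let $N$ be the number that remain, and let $X$ be their sum. If $N\le b^{r/2}$, the bound $|X|\le N$ suffices. Otherwise we expand $\E X^{2k}$ with $k=\lceil T\rceil$.

For a tuple $(e_1,\dots,e_{2k})$ of these edges, let $\mathcal E$ be the sum modulo two of their fundamental cycles with respect to $\cT_n$. The term of this tuple equals $\theta$ raised to the number of tree edges in $\mathcal E$. Join two indices if their edges are within distance $3g$. If $i$ is an isolated index, then $e_i\in\mathcal E$. All degrees in $\mathcal E$ are even, so $e_i$ lies on a cycle of $\mathcal E$, whose length exceeds $2g$. The $g$ edges that follow $e_i$ on this cycle are tree edges, and they are distinct for distinct isolated indices. Thus a tuple with at least $k$ isolated indices contributes at most $|\theta|^{gk}$ in absolute value.

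In any other tuple the indices form at most $3k/2$ components. Such a tuple is specified by a rooted spanning forest on the indices, an edge for each root, and a nearby edge for each other index. So there are at most $T^{Ck}N^{3k/2}$ of them. Since $N$ is at least a positive power of $n$,
\[
\E(X/N)^{2k}\le|\theta|^{gk}+T^{Ck}N^{-k/2}\le2|\theta|^{gk}~.
\]
By Markov's inequality, $|X|\le|\theta|^{g/4}N=o(N)$, except with probability $2|\theta|^{gk/2}=o(n^{-2})$. \qed

\section{The shares are sufficient -- proof of Theorem \ref{thm:main}}\label{sec:suff}

For a finite set $S$ of vertices, let $P_u(S)$ be the probability that a rumor started at $u$ informs the vertices of $S$ before all others, with the graph fixed and the weights random. Define
\[
\pi_i(u)=\frac{P_u(S_i)}{\sum_wP_w(S_i)}~.
\]
This makes sense both on $G$ and on $\TT$, and it depends only on the subgraph induced by $S_i$ and on the degrees of its vertices.

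Let $\cF_i=\sigma(G,S_i,\cT_n,B,\xi)$. Suppose that $S_i$ induces a tree in $G$, as it does with high probability for fixed $i$. Then this tree is part of $\cT_n$, and the rest of the spread depends on the past only through $S_i$. Together with Proposition \ref{prop:easy} and its proof, this gives
\begin{equation}\label{eq:post}
\PR\{o=u\mid\cF_i\}=\pi_i(u)\qquad\text{whenever $S_i$ induces a tree}.
\end{equation}

\begin{proposition}\label{prop:pi}
On $\TT$ there is a random probability distribution $\pi$ such that $\E\|\pi_i-\pi\|\to0$. Almost surely $\pi(u)>0$ for all $u$, and $\pi$ is a measurable function of the unweighted rooted tree and the shares $\mu$.
\end{proposition}

We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon>0$. By Proposition \ref{prop:pi}, there are $K$ and a map $\Phi$ with $\E\|\pi-\Phi\|\le\epsilon$, where $\Phi$ takes the first $K$ generations of the tree, with their shares, to a distribution on these generations. By approximation, we may take $\Phi$ to be continuous and piecewise linear in the shares. By averaging over the orderings of the children, we may assume that it commutes with rooted isomorphisms.

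Let $\Phi_y$ be the value of $\Phi$ on the neighborhood of a vertex $y$ of $G$, with the shares computed from the masses of the idle-edge rule as if $y$ were the source. If this is not defined, let $\Phi_y$ be the point mass at $y$. The algorithm outputs $\wh\pi=\Phi_{\wh v}$.

In what follows, limits are taken as $n\to\infty$ and then $i\to\infty$. Propositions \ref{prop:shares} and \ref{prop:pi} give $\limsup\E\|\pi_i-\Phi_o\|\le\epsilon$. Since $\wh v$ and $\wh\pi$ are $\cF_i$-measurable, \eqref{eq:post} yields
\[
\E\big[\pi_i(\wh v)\,\|\pi_i-\wh\pi\|\big]=\E\big[\mathbf 1_{\{o=\wh v\}}\|\pi_i-\Phi_o\|\big]+o(1)\le\epsilon+o(1)~.
\]
Also, $\pi_i(\wh v)\to\pi(v^*)$ in probability. Therefore
\begin{equation}\label{eq:close}
\limsup\E\|\pi_i-\wh\pi\|\le\sqrt\epsilon+\PR\{\pi(v^*)\le2\sqrt\epsilon\}~.
\end{equation}
The right side tends to zero with $\epsilon$, because $\pi(v^*)>0$.

Let $\mathcal H$ be either $\sigma(G,Y)$ or $\sigma(G,\cT_n,B,\xi)$. Then $\mathcal H\subset\cF_i$ and $\wh\pi$ is $\mathcal H$-measurable. By Jensen's inequality and \eqref{eq:post},
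\[
\E\|\PR\{o\in\cdot\mid\mathcal H\}-\wh\pi\|\le\E\|\pi_i-\wh\pi\|+o(1)~.
\]
For the second choice of $\mathcal H$, the posterior equals $\PR\{o\in\cdot\mid G,\cT_n\}$ by Proposition \ref{prop:easy}. Both assertions now follow from \eqref{eq:close}.
\end{proof}

The proof shows that both posteriors converge to $\pi$ under the coupling of Proposition \ref{prop:shares}. It remains to prove Proposition \ref{prop:pi}.

\subsection{The tail of the passage times}

Call a random variable on $\TT$ a \emph{tail variable} if, for every $j$, it is a function of the unweighted tree and the times $(t_v:|v|\ge j)$. Vertices are identified by their Ulam--Harris labels.

\begin{lemma}\label{lem:tail}
Every tail variable is almost surely a function of the unweighted tree and $(L(v))_{v\in\TT}$.
\end{lemma}

The idea is that $L(v)$ is a noisy measurement of $t_v$, while a tail variable depends only weakly on each single time.

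\begin{proof}
Let $X$ be a bounded tail variable. Let $\cA_j$ be generated by the first $j\ge1$ weighted generations. Then
\[
\E[X\mid\cA_j]=g_j(t)~,\qquad t=(t_v)_{|v|=j}~,
\]
where $g_j$ depends on the shape of these generations. By martingale convergence, $g_j(t)\to X$ in $L^2$.

\medskip\noindent\emph{Step 1: the gradient of $g_j$ is small.}
Fix the shape of the first three generations of a standard branch. Let $h(x)$ be the joint density of the passage times from its root to generation three. It is the integral of $\exp(-\sum_e\omega_e)$ over the times of generations one and two, subject to the order constraints of the tree. Let $m$ be the smallest coordinate of $x$, and let $\mathbf1=(1,\dots,1)$.

For $0<s<m$, the value $h(x-s\mathbf1)$ is the same integral with the root started at time $s$. The two domains correspond under the change of time that maps $[0,m]$ affinely onto $[s,m]$ and fixes $[m,\infty)$. Its Jacobian lies between $(1-s/m)^C$ and $1$, and it changes $\sum_e\omega_e$ by at most $Cs$. Hence the score $\zeta=\frac d{ds}\log h(x-s\mathbf1)|_{s=0}$ exists almost everywhere and satisfies
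\[
|\zeta|\le C(1+1/m)~.
\]
Since $\E m^{-2}\le\Delta^3\E\Gamma_3^{-2}<\infty$, the score has a bounded second moment. Moreover, $h(x-s\mathbf1)\to0$ as $s\uparrow m$. So $h$ is absolutely continuous along almost every line in the direction $\mathbf1$, with an integrable derivative, and $\E\zeta=0$.

Write $X$ as a function of the tree and the times in generations $j+3$ and beyond, and define $g_j$ by integrating over the branches at depth $j$. It follows that $g_j$ is continuously differentiable and that
\[
\partial_vg_j(t)=\E[X\zeta_v\mid\cA_j]~,
\]
where $\zeta_v$ is the score of the branch at $v$. Given $\cA_j$, these scores are independent and centered. Bessel's inequality gives
\begin{equation}\label{eq:grad}
\E\sum_{|v|=j}(\partial_vg_j(t))^2\le C\,\E\var(X\mid\cA_j)\to0~.
\end{equation}

\medskip\noindent\emph{Step 2: making the noise log-concave.}
We have $-\alpha^{-1}\log L(v)=t_v+\chi_v$, where $\chi_v=-\alpha^{-1}\log V_v$. For $|v|=j$, these variables are independent copies of one variable $\chi$, and they are independent of $\cA_j$. By Lemma \ref{lem:app}(c) and $\E V_v=1$, $|\chi|$ has a finite exponential moment.

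Let $\psi(x)=3\log\cosh(\epsilon x)$, and let $\chi'$ be an independent variable with density proportional to $e^{-\psi}$. Write the density of $\chi+\chi'$ as $e^{-\varphi}$. Differentiation gives
\[
\varphi''(x)=\E_x\psi''(x-\chi)-\var_x\psi'(x-\chi)~,
\]
where the subscript means that the law of $\chi$ is tilted by $e^{\psi(x)-\psi(x-\chi)}$. This tilt lies between $e^{-3\epsilon|\chi|}$ and $e^{3\epsilon|\chi|}$. Also, $\log\psi''$ is $2\epsilon$-Lipschitz. Consequently $\varphi''\ge c\psi''-C(\psi'')^2$, with constants that are uniform for small $\epsilon$. As $\psi''\le3\epsilon^2$, we can fix $\epsilon$ so that $\varphi''\ge c\psi''/2>0$. Then
\begin{equation}\label{eq:curv}
\E\frac1{\varphi''(\chi+\chi')}\le C\,\E e^{2\epsilon|\chi|}\,\E e^{2\epsilon|\chi'|}<\infty~.
\end{equation}

\medskip\noindent\emph{Step 3: the conditional variance.}
Let $O_v=t_v+\chi_v+\chi_v'$ for $|v|=j$, with independent copies $\chi_v'$ of $\chi'$. Given the shape of the first $j$ generations, $t$ is a linear image of independent exponentials, so it has a log-concave density $h_j$. Given also $O=(O_v)$, its density is proportional to
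\[
h_j(t)\prod_ve^{-\varphi(O_v-t_v)}~.
\]
For a density of this form, the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} bounds the variance of a function $g$ by the expectation of $\sum_v(\partial_vg)^2/\varphi''(O_v-t_v)$. (A nonsmooth log-concave factor is covered by approximation.) We apply this to $g_j$ and average over $O$ and the shape. The variables $O_v-t_v$ are independent of $\cA_j$. So, by \eqref{eq:grad} and \eqref{eq:curv}, the expected conditional variance of $g_j(t)$ tends to zero.

Thus $X$ is an $L^2$ limit of functions of the unweighted tree, of $L$, and of the auxiliary variables $\chi'_v$. Averaging over the auxiliary variables completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pi}}

Fix the unweighted tree and a vertex $u\ne o$, and start the rumor from $o$ or from $u$ with equal probabilities. By the Markov property, the conditional probability that it started at $u$, given $S_i,S_{i+1},\dots$, equals
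\[
\frac{P_u(S_i)}{P_o(S_i)+P_u(S_i)}~.
\]
This is a reverse martingale, so it converges. Eventually $S_i$ contains both $o$ and $u$, and every finite connected set containing both has positive probability from either start. The two laws are therefore equivalent on the tail $\sigma$-field of $(S_i)$, and the limit lies in $(0,1)$. Hence, for the rumor started at $o$, the ratio $\pi_i(u)/\pi_i(o)$ converges almost surely to a limit $X_u\in(0,\infty)$. Put $X_o=1$.

By \eqref{eq:post} and local convergence, the expected mass that $\pi_i$ puts at distance more than $K$ from the centroids of $S_i$ equals the probability that $o$ is at such a distance. The centroid is eventually $v^*$, so this tends to zero as $i\to\infty$ and then $K\to\infty$. It follows that $\sum_uX_u<\infty$ almost surely and that $\E\|\pi_i-\pi\|\to0$, where $\pi(u)=X_u/\sum_wX_w$.

For each $j$ and all large $i$, the set $S_i$ consists of all vertices of depth less than $j$ and the earliest of the others. So $X_u$ is a tail variable, and it is unchanged if a constant is added to all $t_v$ with $v\ne o$. By Lemma \ref{lem:tail},
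\[
X_u=\Psi(\mu,L(o))\quad\text{almost surely}
\]
for a measurable $\Psi$, whose dependence on the unweighted tree we suppress.

Now add $s>0$ to the weights of all edges at $o$. The new law is absolutely continuous with respect to the old one. Neither $X_u$ nor $\mu$ changes, while $L(o)$ is multiplied by $e^{-\alpha s}$. Hence $X_u=\Psi(\mu,e^{-\alpha s}L(o))$ almost surely, for each $s$. By Fubini's theorem, almost surely $\Psi(\mu,y)=X_u$ for almost every $y\in(0,L(o))$. Therefore
\[
X_u=\lim_{z\downarrow0}\frac1z\int_0^z\Psi(\mu,y)\,dy~,
\]
which is a function of the unweighted tree and $\mu$. \qed

\section{The source and its bit}\label{sec:cons}

\subsection{Confidence sets -- proof of Theorem \ref{thm:source}}

The best set of size $K$ consists of the vertices with the $K$ largest posterior probabilities. Both posteriors converge to $\pi$. So in both problems the optimal probability converges to the expected sum of the $K$ largest values of $\pi$. This number is positive, it tends to one as $K\to\infty$, and it involves neither $q$ nor $p$.

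In the $d$-regular case we follow \cite{SZ11,SZ16}. A subtree with $k$ vertices has $(d-2)k+2$ outgoing edges, so all orders in which $S_i$ can be grown are equally likely. The number of orders that start at $u$ is $i!$ divided by the product of the subtree sizes of $S_i$ rooted at $u$. Comparing neighboring roots and letting $i\to\infty$ gives
\[
\frac{\pi(u')}{\pi(u)}=\frac{\mu(u')}{1-\mu(u')}\qquad\text{for every child $u'$ of }u~.
\]
In particular, the map $\Phi$ of Section \ref{sec:suff} can be taken to be explicit in this case. The distribution $\pi$ is largest at $v^*$, so $P_1=\PR\{v^*=o\}$.

The numbers of outgoing edges in the $d$ directions from $o$ form a P\'olya urn. It starts with one ball of each color and adds $d-2$ balls of the drawn color. The share of a child of $o$ therefore has the Beta distribution in the theorem. At most one of these $d$ shares exceeds $1/2$, which gives the formula. \qed

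\subsection{Root-bit reconstruction -- proof of Theorem \ref{thm:bit}}

The optimal estimator is the sign of $\sum_u\PR\{o=u\mid G,B\}B_u$, and likewise when the tree is also observed. With high probability, any fixed neighborhood of $o$ is contained in $\cT_n$. Hence both risks converge to
\[
R^*(q)=\frac12-\frac12\,\E\Big|\sum_{u\in\TT}\pi(u)B_u\Big|~,
\]
where the bits are broadcast on $\TT$ independently of the weights. Since $q<1$, with positive probability the bits agree on a finite set of $\pi$-mass greater than $1/2$. Thus $R^*(q)<1/2$.

The estimator $B_{\wh v}$ has limiting risk at most $q\,\E|v^*|$. If $|v^*|\ge k$, some $u$ at depth $k$ has $L(u)>L(o)/2$. By \eqref{eq:square}, for every $y>0$,
\[
\PR\{|v^*|\ge k\}\le\PR\{L(o)\le y\}+Cy^{-2}(2/3)^k~.
\]
For a child $u$ of $o$ we have $L(o)\ge e^{-\alpha t_u}V_u$, so Lemma \ref{lem:app}(c) bounds the first term by $Cy^c$. Taking $y=0.9^k$ shows that $\E|v^*|<\infty$.

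For the lower bound, reveal $\cT_n$ and $S_2=\{u,w\}$. By \eqref{eq:post}, the posterior probabilities of $u$ and $w$ are proportional to $1/\deg(u)$ and $1/\deg(w)$, so each is at least $3/(3+\Delta)$. With probability $q$ the two bits differ, and then every estimator errs with at least this conditional probability. \qed

\subsection{Local scores -- proof of Proposition \ref{prop:local}}

We may work in the configuration model. Choose $c'>0$ so small that $(\Delta c'T)^r/r!\to0$. Then, with high probability, every path with $r$ edges from $o$ has weight greater than $c'T$. By Chernoff's bound, if $c$ is small enough, then with high probability every path with at most $2c\log n$ edges from $o$ has weight less than $c'T$. Since $\cB(o)$ is a tree with high probability, all these short paths belong to $\cT_n$. So the neighborhood of radius $2c\log n$, with its bits, can be coupled with the broadcast on $\TT$.

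The tree $\TT$ is unimodular \cite{AL}. It remains so when it carries the bits and independent tie-breaking variables, because their law does not depend on the root. Fix $h$, and call a vertex a \emph{peak} if its score is one of the $K$ best within distance $2h$ of it. A neighborhood of radius $h$ contains at most $K$ peaks and at least $2^h$ vertices. Let each peak send unit mass to every vertex within distance $h$. The mass transport principle gives
\[
2^h\,\PR\{o\text{ is a peak}\}\le K~.
\]
If $o$ has one of the $K$ best scores in $G$, it is a peak. The probability of this is therefore at most $K2^{-h}+o(1)$, and $h$ is arbitrary. \qed

\appendix
\section{Appendix}

\begin{lemma}\label{lem:app}
\begin{enumerate}
\item[(a)] There is $c_0>0$ such that, uniformly for $m=2T/3+O(T^{1/3})$ and $s=T+O(T^{1/3})$,
\[
\PR\{\Gamma_m\ge s\}=(c_0+o(1))\,T^{-1/2}(3/2)^me^{-s/3}~.
\]
\item[(b)] For a standard branch, $\sup_m\E(W^{(m)})^2<\infty$, and $\sup_m\E(W^{(m)})^{-k}<\infty$ for every $k>0$.
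\item[(c)] There are $c,C>0$ such that $\PR\{V_u\le y\}\le Cy^c$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $h_m$ is the density of $\frac32\Gamma_m$, then
\[
\PR\{\Gamma_m\ge s\}=(3/2)^me^{-s/3}\int_0^\infty e^{-y/3}h_m(s+y)\,dy~.
\]
The mean of $\frac32\Gamma_m$ is $s+o(\sqrt T)$, and its variance is $(3/2+o(1))T$. The claim follows from the local central limit theorem and dominated convergence.

(b) The offspring numbers are bounded and $\E e^{2\omega_e/3}=3$. So the $m$th martingale increment has variance at most $C(3b/\gamma^2)^m\le C(2/3)^m$, which bounds the second moments. By the Paley--Zygmund inequality, $\PR\{W^{(m)}\ge1/2\}\ge c$ for all $m$. For $h\le m$, the variable $W^{(m)}$ is at least $\gamma^{-h}$ times a sum of $2^h$ independent copies of $W^{(m-h)}$. Hence
\[
\PR\{W^{(m)}<\gamma^{-h}/2\}\le(1-c)^{2^h}~.
\]
For $h>m$ this probability is zero. The bound on the negative moments follows.

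(c) Let $F(y)=\PR\{V_u\le y\}$. Keeping only two children of $u$ gives $V_u\ge\max(e^{-\alpha\omega_1}V_1,e^{-\alpha\omega_2}V_2)$, with all four variables independent. Therefore, for $y<1$,
\[
F(y^2)\le\big(F(y)+y^{1/\alpha}\big)^2~.
\]
Put $a_k=F(y_0^{2^k})+y_0^{2^k/\alpha}$. Then $a_{k+1}\le2a_k^2$, and so $2a_k\le(2a_0)^{2^k}$. Since $V_u>0$ almost surely, we may choose $y_0$ with $2a_0<1$. The claim follows by the monotonicity of $F$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADLV} L. Addario-Berry, L. Devroye, G. Lugosi, and V. Velona. Broadcasting on random recursive trees. \emph{Ann. Appl. Probab.} 32, 2022. arXiv:2006.11787.
\bibitem{AFKLT} L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin, and S. T\^etu. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. arXiv:2411.18614, 2024.
\bibitem{AL} D. Aldous and R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
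\bibitem{AHS} E. Althaus, L. Hartung, and R. Steiner. A random walk approach to broadcasting on random recursive trees. Preprint, 2024.
\bibitem{AN} K. B. Athreya and P. E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{BHH} S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. \emph{Ann. Probab.} 45, 2017.
\bibitem{BS} S. Bhamidi and A. Sakanaveeti. Subcritical percolation and network archaeology on random recursive tree substrate networks. arXiv:2607.21428, 2026.
\bibitem{Big} J. D. Biggins. Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20, 1992.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
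\bibitem{BDL} S. Bubeck, L. Devroye, and G. Lugosi. Finding Adam in random growing trees. \emph{Random Structures Algorithms} 50, 2017.
\bibitem{CX} H. Crane and M. Xu. Root and community inference on latent network growth processes using noisy attachment models. \emph{J. R. Stat. Soc. Ser. B} 86, 2024.
\bibitem{DHW} C. Desmarais, C. Holmgren, and S. Wagner. Broadcasting induced colourings of random recursive trees and preferential attachment trees. arXiv:2110.15050, 2021.
\bibitem{DLM} L. Devroye, G. Lugosi, and N. Maitra. Finding Adam in noisy trees. arXiv:2607.18201, 2026.
\bibitem{EGW} S. N. Evans, R. Gr\"ubel, and A. Wakolbinger. Trickle-down processes and their boundaries. \emph{Electron. J. Probab.} 17, 2012.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volumes 1 and 2. Cambridge University Press, 2017 and 2024.
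\bibitem{KSW} T. Kardas, V. Shneer, and V. Wachtel. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960, 2026.
\bibitem{KL} J. Khim and P.-L. Loh. Confidence sets for the source of a diffusion in regular trees. \emph{IEEE Trans. Netw. Sci. Eng.} 4, 2017.
\bibitem{PTV} P. C. Pinto, P. Thiran, and M. Vetterli. Locating the source of diffusion in large-scale networks. \emph{Phys. Rev. Lett.} 109, 2012.
\bibitem{Sel} T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.} 20, 1983.
\bibitem{SZ11} D. Shah and T. Zaman. Rumors in a network: who's the culprit? \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{SZ16} D. Shah and T. Zaman. Finding rumor sources on random trees. \emph{Oper. Res.} 64, 2016.
\end{thebibliography}

\end{document}
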